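# The multilayer knockoff filter needs its correction factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilayer knockoff filter (MKF) of Katsevich and Sabatti selects variables and groups of variables together. Its false discovery rate (FDR) at each resolution is at most 1.93 times the nominal level. The factor comes from a worst-case step in the proof, and users have been advised to ignore it. We show that it cannot be removed, even with two nested layers, fixed-design equicorrelated knockoffs and lasso signed-max statistics. For this implementation we construct Gaussian linear models in which the group FDR exceeds 0.188 at nominal level 0.1. The smallest multiplier that restores control at all levels is exactly the random walk constant $a_{\rm kn}$ of the original proof, and $1.89<a_{\rm kn}\le 1.93$. No additive offset can replace it. We also consider arbitrary rules that see only the knockoff statistics and are valid at level $q$ under the sign-flip property alone. If layers need not be nested, such a rule can make a discovery whenever MKF with multiplier $c$ does only if $c\ge a_{\rm kn}-8.6q$. Our linear models are very large and have strong signals, so they describe the worst case and not typical data.

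## 1. Introduction

### 1.1 A motivating example

A geneticist regresses a trait on many variants and wants to report two lists, one of variants and one of the genes that contain them. Each list should have FDR at most 0.1. Katsevich and Sabatti (2019) designed the multilayer knockoff filter for this task. It computes knockoff statistics (Barber and Candès, 2015) at both resolutions and chooses the two thresholds jointly, as in the p-filter (Barber and Ramdas, 2017).

The geneticist must now decide how to run it. The theorem that accompanies the method guarantees an FDR of 0.193, so to certify 0.1 she must nearly halve her nominal level. Yet the simulations of Katsevich and Sabatti show no excess, and they recommend the uncorrected filter. Their theorem allows any dependence between the layers, whereas her statistics come from two lasso fits to one response. She might therefore hope that the factor disappears in her setting, or that a better method avoids it at no cost. This paper examines both hopes.

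### 1.2 Statistical challenges

**Avoiding the factor.** Later work obtains the nominal level by changing the procedure. Gablenz and Sabatti (2025) combine the knockoff e-values of Ren and Barber (2024) with the e-filter suggested by Wang and Ramdas (2022), and Yu et al. (2024) extend this approach to other base procedures. Katsevich and Ramdas (2020) develop the supremum behind the factor into simultaneous bounds on the false discovery proportion. These results do not decide whether MKF needs a correction. We know of no published example in which the uncorrected filter MKF+ exceeds its level with valid knockoff statistics.

**Making a worst-case bound tight.** For a single layer, Rajchert and Keich (2023) study the necessity of the additive term in the knockoff+ threshold. Zhang (2026) shows that this threshold can fail badly for scores that lack the sign-flip property. The closest precedent for our argument is due to Su (2018) and Dwork, Su and Zhang (2021). They attain supremum bounds for procedures of Benjamini–Hochberg type by choosing the non-null p-values or the rejections after seeing the nulls, and we borrow this idea.

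In a regression, however, the statistics are not ours to choose. The design and coefficients are fixed before the noise is drawn, so the lasso itself has to carry out the adversary's strategy. To arrange this we use an observation of Spector and Janson (2022): in designs with a common factor, equicorrelated knockoffs and original variables can be reconstructed from one another.

### 1.3 Our contribution

We construct linear models in which the number of true gene discoveries can be made a prescribed function of the signs of the null genes' statistics. This gives nearly matching bounds on the worst-case FDR of the standard implementation (Theorem 1). It identifies the optimal multiplier and rules out additive corrections (Corollary 1). A second construction shows that, when layers need not be nested, essentially the same multiplier limits every rule that relies only on the sign-flip property (Theorem 2).

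Section 2 fixes notation. Section 3 presents the construction and the main results. The appendices contain the analysis of the lasso paths and the numerical bound on the constant.

## 2. Problem setup and background

### 2.1 Multilayer selection

Each layer $m$ is a partition of the variables $[N]$ into groups, with one statistic $W^m_g$ per group. A group is null if all its variables are null. A selection $\mathcal S\subset[N]$ induces the set $\mathcal S_m$ of groups that meet it. We write $\mathrm{FDP}_m$ for the fraction of null groups in $\mathcal S_m$, with $0/0=0$, and $\mathrm{FDR}_m=\mathbb E[\mathrm{FDP}_m]$.

The vector $W^m$ has the *sign-flip property* if, given $|W^m|$ and the non-null statistics, the signs of the nonzero null statistics are independent fair coins.

Let $\varphi:\{0,1,\dots\}\to[0,\infty)$ be nondecreasing. For positive thresholds $t=(t_m)$, let $\mathcal S(t)$ be the set of variables whose group has $W_g^m\ge t_m$ in every layer. Call $t$ *admissible* if

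$$
\varphi\big(|\{g:W_g^m\le -t_m\}|\big)\le q_m\,|\mathcal S_m(t)|\qquad\text{for all }m. \tag{1}
$$

The coordinatewise minimum of two admissible vectors is admissible. Hence one of the sets $\mathcal S(t)$ with $t$ admissible contains all the others. The filter returns this set, or the empty set if no $t$ is admissible. The procedure MKF($c$)+ uses $\varphi(v)=c(1+v)$, and MKF+ is the case $c=1$.

### 2.2 Background

**The standard implementation.** Let $y=X\beta+\epsilon$ with $\epsilon\sim N(0,\sigma^2I_n)$ and $n\ge 2N$. The columns of $X$ have unit norm and $\Sigma=X^TX$ is invertible. Variable $j$ is null if $\beta_j=0$. There are two layers: individual variables (ind) and groups (grp), which we call genes.

Let $\Sigma^m$ be the block diagonal part of $\Sigma$ for layer $m$, so that $\Sigma^{\rm ind}=I$. Equicorrelated knockoffs are any matrices $\widetilde X^m$, chosen independently of $\epsilon$, such that

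$$
(\widetilde X^m)^T\widetilde X^m=\Sigma,\qquad (\widetilde X^m)^TX=\Sigma-\gamma^m\Sigma^m, \tag{2}
$$

where $\gamma^m=\min\{1,\,2\lambda_{\min}((\Sigma^m)^{-1/2}\Sigma(\Sigma^m)^{-1/2})\}$.

In each layer we minimize $\frac12\|y-X\xi-\widetilde X^m\tilde\xi\|^2+\lambda\|\xi\|_1+\lambda\|\tilde\xi\|_1$, taking the minimizer of least Euclidean norm if there are several. The *entry time* of a column is the supremum of the $\lambda$ at which its coefficient is nonzero. Let $Z_g$ and $\widetilde Z_g$ be the largest entry times in group $g$ and in its knockoff group, and put

$$
W_g^m=\max(Z_g,\widetilde Z_g)\,\mathrm{sgn}(Z_g-\widetilde Z_g).
$$

These are the statistics in the experiments of Katsevich and Sabatti. They have the sign-flip property (Barber and Candès, 2015; Dai and Barber, 2016).

**The constant.** For independent fair signs $s_1,s_2,\dots$, let $V_k^+$ and $V_k^-$ count the positive and negative signs among the first $k$. Define

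$$
Y=\sup_{k\ge0}\frac{V_k^+}{1+V_k^-},\qquad a_{\rm kn}=\mathbb E[Y].
$$

Katsevich and Sabatti prove that MKF($c$)+ has $\mathrm{FDR}_m\le a_{\rm kn}q_m/c$ under the sign-flip property, and that $a_{\rm kn}\le1.93$. Appendix B supplies the following complement.

**Lemma 1.** *We have $a_{\rm kn}>1.89$ and $\mathbb E[Y^2]\le 8.8$. For $x\ge4$, $\mathbb P[Y>x]\le0.52^x$.*

## 3. The worst case of the multilayer knockoff filter

### 3.1 The construction

Fix $q_{\rm ind},q_{\rm grp}\in(0,1)$, and suppose that $\varphi(v)/v\to c$ with $q_{\rm ind}<c<\infty$. The inputs are an integer $K\ge1$ and a function $R:\{\pm1\}^K\to\{1,2,\dots\}$. There will be $K$ null genes. When their statistics have signs $s$, we want exactly $R(s)$ non-null genes to be selected.

**Parameters.** List the sign patterns as $s^1,\dots,s^P$, with $P=2^K$, so that $R_j=R(s^j)$ is nondecreasing. Set $R_0=1$. Put $\alpha=q_{\rm ind}/c$ and fix an integer

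$$
Q>\max\{2K/\alpha,\ 4/(1-\alpha)\}.
$$

Choose levels $23=\ell_0>\ell_1>\dots>\ell_{P+1}=22$, and let $I_i=(26-i/K,\ 26-(i-1)/K)$ for $i\le K$. Finally, let $L$ be a large even integer and put

$$
\delta=L^{-1/4},\qquad \rho=\tfrac12-\delta .
$$

Asymptotic notation refers to $L\to\infty$ with the other parameters fixed.

**Genes and building blocks.** Besides the $K$ null genes, there are $L$ *anchor genes*, one *reservoir* gene and one *sink* gene.

A *plain variable of height $v$* has coefficient $v$. The columns of the plain variables, together with further vectors $f,h_1,\dots,h_K$, are orthonormal. A *bundle* is a set of $L$ plain variables of equal height, and $\bar e$ denotes the average of its columns.

Every variable that is not plain has its own bundles. It also has its own vector $u$, orthogonal to all the other building blocks, whose length gives the column unit norm. This is possible for large $L$.

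**Variables.** There are four kinds, along with their bundles.

1. *Anchors.* For $l\le L$ let $\omega_l=(-1)^l$. Anchor gene $l$ contains
$$x_l=\sqrt\rho\,f+\omega_l(47-20\rho)\,\bar e+u,$$
with coefficient $-20\omega_l$. Its bundle has height 1 and lies in the same gene.

2. *The blocker.* The sink contains $x_0=24\,\bar e+u$, with coefficient $-24$. Its bundle has height 1 and lies in the reservoir.

3. *Free variables.* These are plain variables that belong to no bundle. The reservoir contains one of height 28. For each $1\le j\le P$, the reservoir contains $Q^{2j-1}L^3$ of height $\ell_j$, and each anchor gene $l$ with $R_{j-1}\le l<R_j$ contains one of height $\ell_j$.

4. *Probes.* A probe of null gene $i$ has an *orientation* $\omega=\pm1$ and a *window* $[a,b]$ with $a<b$. Its coefficient is 0 and its column is
$$x=\sqrt\rho\,f+h_i/\sqrt2+\omega(\bar e_a+\bar e_b-a\,\bar e_1)+u,$$
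where the three bundles have heights $a$, $b$ and 1.

The probes have pairwise disjoint windows and are arranged as follows.

- *Lead probes.* Null gene $i$ has $L$ probes of each orientation with windows inside $I_i$. The highest of these windows has orientation $+1$. Their bundles lie in the reservoir.
- *Stage $j$, for $1\le j\le P$.* Each null gene $i$ has $Q^{2j}L^3$ probes of orientation $-s_i^j$ with windows inside $(\ell_j,\ell_{j-1})$. Their bundles lie in the sink.
- *Stage $P+1$.* Null gene 1 has $Q^{2P+2}L^3$ probes of each orientation with windows inside $(\ell_{P+1},\ell_P)$. Their bundles also lie in the sink.

The probes are the only null variables, and there are $O(L^3)$ of them. We take $n=2N+1$, which allows all columns to be centered.

**Noise.** Consider the finite set formed by the window endpoints, the levels $\ell_j$ and the endpoints of the $I_i$. Fix $\tau>0$ smaller than $\gamma^{\rm ind}$, than $1/10$, and than a quarter of the least distance between two points of this set. Choose $\sigma$ so small that $\mathbb P[\|\epsilon\|<\tau]\ge1-1/L$. Rescaling $y$ does not change the selection, so one may equally take unit noise variance and coefficients $\beta/\sigma$.

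Define $s_i=\mathrm{sgn}(h_i^T\epsilon)$ for $i\le K$. These are independent fair signs. We say that a probe of gene $i$ is *on* if its orientation equals $s_i$, and *off* otherwise.

Without noise, a probe lies exactly on the boundary of entering the lasso while $\lambda$ crosses its window. The anchors absorb the noise in the direction $f$, so $s_i$ decides whether the probe enters. The next lemma, proved in Appendix A, makes this precise.

**Lemma 2.** *The matrix $\Sigma$ is invertible for large $L$. The following hold with probability tending to one, uniformly over all knockoffs satisfying (2).*

*(a) In the gene layer, the reservoir and the anchor genes have $W\ge26.5$. Null gene $i$ has $\mathrm{sgn}(W)=s_i$ and $|W|\in I_i$. The sink has $-25<W<0$.*

*(b) In the individual layer, a probe with window $[a,b]$ has $a\le|W|\le b+\tau$ if it is on, and $|W|\le20$ if it is off. A free variable of height $v$ has $|W-v|<\tau$. Anchors and the members of their bundles have $W\le20$. Only probes and anchors can have $W<-20$.*

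### 3.2 Lower bounds

Stage $j$ has no probe on precisely when $s=s^j$. Every other stage produces many negative statistics, and these force the individual threshold to settle at the stage that matches $s$. Below, $V_k^\pm$ are computed from $s=(s_1,\dots,s_K)$.

**Proposition 1.** *The following holds with probability tending to one, uniformly over knockoffs satisfying (2). If $0\le k\le K$ and*

$$
\varphi(V_k^-)\le q_{\rm grp}\,(R(s)+V_k^+), \tag{3}
$$

*then the filter selects exactly $R(s)$ non-null genes and at least $V_k^+$ null genes.*

*Proof.* Let $n^+(t)$ and $n^-(t)$ count the probes with $W^{\rm ind}\ge t$ and $W^{\rm ind}\le-t$. By the sign-flip property and Kolmogorov's maximal inequality, with probability $1-O(1/L)$,

$$
|n^+(t)-n^-(t)|\le L^2\qquad\text{for all }t>0. \tag{4}
$$

The probability that a given null gene has at least $L$ variables with $|W^{\rm ind}|>25$, all of them negative, is at most $2^{-L}$. Each null gene has $L$ lead probes that are on. We may therefore assume the conclusions of Lemma 2, the bound (4), and that every null gene contains a variable with $W^{\rm ind}>25$.

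Let $s=s^p$. No probe of stage $p$ is on, and every other stage $j\le P+1$ has at least $Q^{2j}L^3$ probes on.

*Step 1: the pair $t_{\rm ind}=\ell_p-\tau$, $t_{\rm grp}=26-k/K$ is admissible.* The genes selected at these thresholds are the reservoir, the anchor genes $1,\dots,R_p-1$, and the null genes $i\le k$ with $s_i=+1$. Exactly $V_k^-$ genes have $W\le-t_{\rm grp}$. Thus (3) is the constraint (1) for the gene layer.

In the individual layer, a statistic at or below $-t_{\rm ind}$ belongs to an anchor, a lead probe or a probe of a stage $j<p$. There are at most $2KQ^{2p-2}L^3+O(L)$ of these. At least $Q^{2p-1}L^3$ free variables of the reservoir are selected. Since $2cK<q_{\rm ind}Q$, constraint (1) holds for large $L$.

*Step 2: every admissible pair has $t_{\rm ind}>\ell_{p+1}+\tau$.* Suppose not, and let $j\in\{p+1,\dots,P+1\}$ be the largest index with $t_{\rm ind}\le\ell_j+\tau$. Write $n^\pm=n^\pm(t_{\rm ind})$. Every probe of stage $j$ that is on has $|W|\ge t_{\rm ind}$, so (4) gives

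$$
n^-\ge (Q^{2j}L^3-L^2)/2 .
$$

We now count the selected variables. None lies in the sink, whose statistic is negative. At most $n^+\le n^-+L^2$ are probes. By the maximality of $j$, at most $2Q^{2j-1}L^3$ are free variables of the reservoir with height among the levels $\ell_1,\dots,\ell_P$. Only $O(L^2)$ other variables lie outside the sink. Admissibility therefore requires

$$
\varphi(n^-)\le q_{\rm ind}\big(n^-+2Q^{2j-1}L^3+O(L^2)\big).
$$

Since $\varphi(n^-)=cn^-+o(L^3)$, this gives $(1-\alpha)n^-\le2\alpha Q^{2j-1}L^3+o(L^3)$. Hence $(1-\alpha)Q\le4\alpha+o(1)$, contrary to the choice of $Q$.

By Step 2 and Lemma 2(b), no anchor gene $l\ge R_p$ is selected. Nor is the sink. The output contains the selection of Step 1, which proves the claim. ∎

Fix any recipe for choosing knockoffs that satisfy (2). Let $\mathrm{FDR}^*$ be the supremum of $\mathrm{FDR}_{\rm grp}$ for the standard implementation, taken over all linear models as in Section 2.2 and all partitions into genes.

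**Theorem 1.** *Let $q_{\rm ind},q_{\rm grp}\in(0,1)$. Let $\varphi$ be nondecreasing and nonnegative with $\varphi(v)/v\to c\in(q_{\rm ind},\infty)$. With $D_k=\lceil\varphi(V_k^-)/q_{\rm grp}\rceil$,*

$$
\mathbb E\left[\sup_{k\ge0}\frac{V_k^+}{\max(D_k,\,V_k^++1)}\right]\ \le\ \mathrm{FDR}^*\ \le\ \mathbb E\left[\sup_{k\ge0}\frac{V_k^+}{\max(D_k,\,V_k^+)}\right].
$$

*Proof.* The upper bound is the argument of Katsevich and Sabatti, with the rounding retained. Order the nonzero null gene statistics by decreasing magnitude. Their signs are independent fair coins. Suppose $k$ of them have magnitude at least the final threshold. Then the number $V$ of false discoveries is at most $V_k^+$, and by (1) the number of discoveries is at least $\max(D_k,V)$. The bound follows because $V/\max(D_k,V)$ is nondecreasing in $V$.

For the lower bound, fix $K$. For each $s\in\{\pm1\}^K$, let $k=k(s)\le K$ maximize $V_k^+/\max(D_k,V_k^++1)$, and set

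$$
R(s)=\max(D_k-V_k^+,\,1).
$$

Then $R(s)+V_k^+=\max(D_k,V_k^++1)$, so (3) holds. By Proposition 1, with probability tending to one,

$$
\mathrm{FDP}_{\rm grp}\ge\frac{V_k^+}{R(s)+V_k^+}=\max_{k'\le K}\frac{V_{k'}^+}{\max(D_{k'},V_{k'}^++1)} .
$$

Take expectations, let $L\to\infty$, and then let $K\to\infty$ using monotone convergence. ∎

**Corollary 1.** *Consider the standard implementation with $q_{\rm ind}=q_{\rm grp}=q\in(0,1)$.*

*(i) For MKF($c$)+ with $d=\lceil c/q\rceil\ge5$,*
$$
\frac{a_{\rm kn}-3\,(0.52)^d}{d}\le \mathrm{FDR}^*\le\frac{a_{\rm kn}\,q}{c}.
$$
*In particular, MKF+ has $0.188<\mathrm{FDR}^*\le0.193$ at $q=0.1$, and $0.355<\mathrm{FDR}^*\le0.386$ at $q=0.2$.*

*(ii) MKF($c$)+ controls the FDR in both layers, at every level and in every model, if and only if $c\ge a_{\rm kn}$.*

*(iii) If $\varphi(v)/v\to1$, then $\mathrm{FDR}^*>q$ for every $q$. This applies to $\varphi(v)=v+v_0$, however large the offset $v_0$.*

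*Proof.* (i) The upper bound was recalled in Section 2.2. For the lower bound, note that $D_k\le d(1+V_k^-)$. If $V_k^+<d(1+V_k^-)$, the ratio on the left of Theorem 1 is at least $V_k^+/(d(1+V_k^-))$. Otherwise $V_k^+\ge d$, and the ratio equals $V_k^+/(V_k^++1)\ge(d-1)/d$. Hence $\mathrm{FDR}^*\ge\mathbb E[\min(Y,d-1)]/d$. By Lemma 1,

$$
\mathbb E[\min(Y,d-1)]\ge a_{\rm kn}-\int_{d-1}^\infty0.52^x\,dx\ge a_{\rm kn}-3\,(0.52)^d .
$$

(ii) Sufficiency follows from the bound in Section 2.2. For necessity, (i) gives $\mathrm{FDR}^*/q\to a_{\rm kn}/c$ as $q\to0$.

(iii) By the law of large numbers, the ratio on the left of Theorem 1 tends to $q$ almost surely. Its supremum is thus at least $q$. If the first $k$ signs are positive and $k$ is large, the ratio is $k/(k+1)>q$. This event has positive probability. ∎

**Remark 1.** Katsevich and Sabatti also state that the choice $\varphi(v)=cv$ with $c=1.93$ controls a modified FDR. Their argument proves this for $\mathbb E[V/(|\mathcal S_m|+c/q)]$, where $V$ counts the false discoveries in layer $m$. With the usual term $1/q$ in place of $c/q$, the statement fails.

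To see this, apply Proposition 1 with $R(s)=1$ if $s_1=+1$, and $R(s)=\lceil c/q\rceil$ otherwise. In the first case $V$ is at least the length of the initial run of positive signs. In the second it is at least the length of the positive run starting at $s_2$. Letting $L\to\infty$, then $q\to0$, then $K\to\infty$, the worst case of $\mathbb E[V/(|\mathcal S_{\rm grp}|+1/q)]/q$ has lower limit at least $1+1/(2+2c)>1$.

### 3.3 Relations with other methods

Theorem 1 concerns filters of the form (1). A method of another kind might conceivably keep the discoveries of MKF+ and still be valid. We now rule out even a weak form of this.

A *rule* takes two partitions and their statistics $(W^1,W^2)$ and returns a set of variables, possibly using independent randomness. It is *valid at level $q$* if $\mathrm{FDR}_1\le q$ and $\mathrm{FDR}_2\le q$ for all partitions, all null sets, and all joint laws under which each $W^m$ has the sign-flip property. The partitions need not be nested. Examples are MKF($a_{\rm kn}$)+ and the e-value filter of Gablenz and Sabatti (2025).

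**Theorem 2.** *Let $q\in(0,1)$ and $c>0$. Suppose a rule is valid at level $q$ and almost surely returns a nonempty set on every input on which MKF($c$)+ at levels $(q,q)$ does. Then $c\ge a_{\rm kn}-8.6\,q$. In particular, no such rule exists for $c=1$ and $q\le0.1$.*

With one layer, knockoff+ attains $c=1$. With two, MKF($a_{\rm kn}$)+ attains $c=a_{\rm kn}$. In this sense $a_{\rm kn}$ is the exact cost of a second layer as $q\to0$.

*Proof.* We may assume $q<1/2$. Fix $K\ge1$ and $D\ge3$. Call the groups of layer 1 rows, and those of layer 2 columns.

There are $K$ blocks, each with $\lceil cK/q\rceil$ *main rows*. For each main row $g$ there are $D$ columns $(g,1),\dots,(g,D)$. Each of these columns has two variables: a *main variable* lying in row $g$, and an *auxiliary variable* forming a row of its own.

*The hard inputs.* Choose one row $g_i$ uniformly from each block $i$, independently. The null variables are those in the rows $g_1,\dots,g_K$, so no column is null. Draw independent fair signs $s_1,\dots,s_K$. Give row $g_i$ the statistic $s_i(K+1-i)$, the other rows of block $i$ the statistic $K+1-i$, and the auxiliary rows the statistic 0.

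Let $Y_K=\max_{k\le K}V_k^+/(1+V_k^-)$, and let $k$ be the first maximizer. If $Y_K=0$, put $W^2=0$. Otherwise $Y_K\ge1/K$, and we set $\nu=\lceil c/(qY_K)\rceil$. In each block $i\le k$ with $s_i=+1$, *mark* $g_i$ and $\nu-1$ other rows chosen uniformly. For each marked row $g$, mark the column $(g,1)$. Marked columns have statistic 1 and the other columns have statistic 0.

For each fixed $(g_1,\dots,g_K)$, both layers have the sign-flip property. If $Y_K>0$, the thresholds $(K+1-k,\,1)$ select $\nu V_k^+\ge c(1+V_k^-)/q$ rows and as many columns, so they are admissible. The rule must then return a nonempty set.

Fix such an input $w$. Let $A$ count the selected main variables in marked columns, $B$ the selected auxiliary variables, and $C$ the selected unmarked columns. Then $T=A+B+C\ge1$, and $T$ bounds both $|\mathcal S_1|$ and $|\mathcal S_2|$.

*The rule must rely on marked columns.* Consider another model, in which the statistics equal $w$ deterministically. For each main row $g$ choose $j_g$ uniformly from $\{2,\dots,D\}$. Let the non-null variables be the main variables of the marked columns and of the columns $(g,j_g)$. Every null group has statistic 0, so the sign-flip property holds.

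In this model all auxiliary rows are null, and each unmarked column is null with probability at least $(D-2)/(D-1)$. Validity, averaged over the $j_g$, gives $\mathbb E[B/T\mid w]\le q$ and $\mathbb E[C/T\mid w]\le q(D-1)/(D-2)$. These expectations involve only the rule's own randomness, so in either model

$$
\mathbb E[A/T\mid w]\ge1-q-q\,\frac{D-1}{D-2}. \tag{5}
$$

*Marked rows cannot be told apart.* Return to the first model. The input determines $s$, $k$ and $\nu$. Given the input, $g_i$ is uniform among the $\nu$ marked rows of its block, whenever that block has marked rows. The $A$ variables lie in distinct marked rows, so

$$
\mathbb E[\mathrm{FDP}_1\mid w]\ge\mathbb E[A/T\mid w]/\nu .
$$

Now use (5) and $1/\nu\ge qY_K/(c+qY_K)$, and average over $w$. Letting $D\to\infty$ and $K\to\infty$, we obtain

$$
1\ge(1-2q)\,\mathbb E\Big[\frac{Y}{c+qY}\Big]\ge(1-2q)\,\frac{a_{\rm kn}^2}{c\,a_{\rm kn}+q\,\mathbb E[Y^2]},
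$$

where the second step is the Cauchy–Schwarz inequality. Thus $c\ge a_{\rm kn}-q\,(2a_{\rm kn}+\mathbb E[Y^2]/a_{\rm kn})$. By Lemma 1, the bracket is at most $3.86+8.8/1.89<8.6$. ∎

## 4. Conclusions

The proof of FDR control for MKF replaces a data-dependent threshold by the least favorable one. We have shown that two ordinary lasso fits can realize essentially the whole of the resulting bound. Restricting attention to Gaussian linear models, nested layers and the standard statistics therefore cannot improve the multiplier $a_{\rm kn}$. A sharper numerical evaluation cannot bring it below 1.89.

Our designs are enormous and finely tuned. They do not conflict with the favorable simulations of Katsevich and Sabatti, and we make no claim that such inflation occurs in genetic data. They show that any theorem supporting the uncorrected filter needs further assumptions on the design or the signal.

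### Extensions

We have not determined the worst case for designs of moderate size or bounded condition number, or for model-X knockoffs. Theorem 2 uses layers that are not nested, and we do not know whether a rule specialized to nested layers can do better. That theorem also compares procedures input by input, so it leaves room for valid methods with higher power on typical inputs.

## Appendix A. The lasso paths

We prove Lemma 2. Throughout, $L$ is large, $\mu=X\beta$ and $\gamma=\gamma^{\rm ind}$. A column and its knockoff are called *twins*. A column is *active* if its lasso coefficient is nonzero.

We use two standard facts (see Tibshirani and Taylor, 2012).

- A coefficient vector with residual $r$ solves the lasso if and only if $|z^Tr|\le\lambda$ for every column $z$, and $z^Tr$ equals $\lambda$ times the sign of the coefficient for every active $z$.
- The residual is the projection of $y$ onto $\{r:|z^Tr|\le\lambda\text{ for all columns }z\}$. It is therefore unique, 1-Lipschitz in $y$ and continuous in $\lambda>0$.

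### A.1 The knockoff parameters

We claim that $\Sigma\succ0$, that $\gamma^{\rm grp}=1$, and that $0<\gamma\le2\delta$.

Let $\Sigma_\circ$ be obtained from $\Sigma$ by setting to zero the entries that link a variable to the members of its bundles. These entries form disjoint stars, so $\Sigma-\Sigma_\circ$ has operator norm $O(L^{-1/2})$. The same holds for its gene block diagonal part.

For a vector $w$, let $B$ be the sum of its entries over all anchors and probes, and $B_i$ the sum over null gene $i$. Then

$$
w^T\Sigma_\circ w=\rho B^2+\tfrac12\sum_iB_i^2+\delta\sum_{\rm probes}w_j^2+(1-\rho)\sum_{\rm anchors}w_j^2+\sum_{\rm others}w_j^2,
$$

$$
w^T\Sigma_\circ^{\rm grp}w=(1-\delta)\sum_iB_i^2+\delta\sum_{\rm probes}w_j^2+\sum_{\rm anchors}w_j^2+\sum_{\rm others}w_j^2 .
$$

Thus $\Sigma_\circ-\frac12\Sigma_\circ^{\rm grp}\succeq\frac\delta2I$. Since $L^{-1/2}=o(\delta)$, we get $\Sigma\succ\frac12\Sigma^{\rm grp}$, which proves the first two claims. Two probes of the same gene have inner product $1-\delta$, so $\lambda_{\min}(\Sigma)\le\delta$. This proves the third.

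By (2), any residual $r=\mu-X\xi-\widetilde X^m\tilde\xi$ satisfies

$$
(X-\widetilde X^m)^Tr=\gamma^m\Sigma^m(\beta-\xi+\tilde\xi). \tag{6}
$$

From now on we work on the event $\|\epsilon\|<\tau$.

### A.2 The blocker

The blocker, its bundle and their twins are orthogonal to all other columns, so they form a separate lasso problem. We have $x_0^T\mu=0$. By (6), $\tilde x_0^T\mu$ equals 24 in the gene layer and $24\gamma$ in the individual layer. Every other column $z$ of this problem has $|z^T\mu|\le2$.

In the individual layer, all these columns therefore have entry time below 20. In the gene layer, $\tilde x_0$ enters within $\tau$ of 24, and the others have strictly smaller entry times. We omit these columns in A.3 and A.4.

### A.3 The path without noise

In the gene layer let $z_l=x_l$ and $\lambda_*=27$. In the individual layer let $z_l=\tilde x_l$ and $\lambda_*=27+20\gamma\le28$. Since $\sum_l\omega_l=0$,

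$$
x_l^T\mu=-20(1-\rho)\omega_l+(47-20\rho)\omega_l=27\omega_l .
$$

Together with (6), this gives $z_l^T\mu=\lambda_*\omega_l$ in both layers.

Call the $z_l$ and the plain columns of height greater than 1 *carriers*. The plain carriers are orthonormal and orthogonal to the $z_l$. The $z_l$ have Gram matrix $(1-\rho)I+\rho\mathbf 1\mathbf 1^T$.

For $\lambda\ge20$, give each plain carrier of height $v$ the coefficient $(v-\lambda)_+$. Give $z_l$ the coefficient $\omega_l\zeta$, where $\zeta=(\lambda_*-\lambda)_+/(1-\rho)\le16$. Set all other coefficients to zero, and let $r_0(\lambda)$ be the residual for the response $\mu$. Direct calculation and (6) give the following inner products with $r_0(\lambda)$.

| Column | Individual layer | Gene layer |
|---|---|---|
| Plain carrier of height $v$ | $\min(\lambda,v)$ | $\min(\lambda,v)$ |
| Its twin | $(1-\gamma)\min(\lambda,v)$ | $0$ |
| $z_l$ | $\omega_l\min(\lambda,\lambda_*)$ | $\omega_l\min(\lambda,\lambda_*)$ |
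| Its twin | $\omega_l[\min(\lambda,\lambda_*)-\gamma(20-\zeta)]$ | $\omega_l\rho(20+\zeta)$ |
| Plain column of height 1, or its twin | in $[-2,2]$ | in $[-2,2]$ |
| Probe, or its twin | $\omega[\lambda-\mathrm{dist}(\lambda,[a,b])]$ | $\omega[\lambda-\mathrm{dist}(\lambda,[a,b])]$ |

For the last row, the contributions of the anchors cancel and $x^T\mu=\omega b$. Hence $\omega x^Tr_0=b-(b-\lambda)_+-(a-\lambda)_+$, which equals $\lambda-\mathrm{dist}(\lambda,[a,b])$. This number is at least 14.

The table verifies the optimality conditions, so $r_0$ is the lasso residual for $\mu$. It also shows that $|z^Tr_0|\le\lambda-4\gamma$ for every column other than the carriers, the probes and the twins of probes.

### A.4 The path with noise

Let $r(\lambda)$ be the lasso residual for $y$, and $r_C(\lambda)$ the residual when only the carriers are used. Both lie at distance less than $\tau$ from $r_0(\lambda)$. For $\lambda\ge20$, the table gives the following for both residuals.

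> **(∗)** A column $z$ that is not a carrier has absolute inner product strictly below $\lambda$, unless $z$ is a probe or the twin of a probe and $\lambda$ is at distance less than $\tau$ from that probe's window.

At most one probe and its twin can be exceptional at any given $\lambda$. The table also shows that a plain carrier of height $v$ has entry time at most $v+\tau$.

**The fit on the carriers.** Let $20\le\lambda\le26.5$. In the restricted problem, a plain carrier $e$ has coefficient $(e^Ty-\lambda)_+$. The fitted vector differs from its noiseless value by at most $2\tau$, and the carriers have Gram matrix at least $I/2$. So the coefficients move by at most $2\sqrt2\,\tau<1/2<\zeta$. Each $z_l$ is therefore active with sign $\omega_l$.

Let $\bar z$ be the average of the $z_l$. It follows that $\bar z^Tr_C=0$. We also have $\bar z^T\mu=0$.

Fix a probe, and let $z$ be the probe or its twin. Then $z^Tz_l=\rho$ for all $l$. With $\kappa=\rho/(\rho+(1-\rho)/L)$, the vector $z-\kappa\bar z$ is orthogonal to every $z_l$. Its inner product is $\omega/L$ with each member of the probe's bundles $\mathcal B_a,\mathcal B_b$ of heights $a,b$, and zero with the other plain carriers. Hence

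$$
\omega z^Tr_C=\omega(z-\kappa\bar z)^Tr_C=b+\omega(z-\kappa\bar z)^T\epsilon-\frac1L\sum_{e\in\mathcal B_a\cup\mathcal B_b}(e^Ty-\lambda)_+ .
$$

Equivalently,

$$
\omega z^Tr_C(\lambda)=\lambda+\Delta(z)-G(\lambda), \tag{7}
$$

where

$$
\Delta(z)=\omega(z-\kappa\bar z)^T\epsilon-\bar e_b^T\epsilon,\qquad
G(\lambda)=\frac1L\sum_{e\in\mathcal B_a}(e^Ty-\lambda)_++\frac1L\sum_{e\in\mathcal B_b}(\lambda-e^Ty)_+ .
$$

The function $G$ is nonnegative, is the same for both twins, and vanishes at the midpoint of the window. The left side of (7) is positive, since it exceeds $14-\tau$.

**Which twin enters.** Let $z,z'$ be a probe and its twin, in either order. We distinguish two cases.

*Case 1: $\Delta(z)<0$ and $\Delta(z')<0$.* For $\lambda$ within $\tau$ of the window, (7) and (∗) show that $r_C$ satisfies all the optimality conditions, strictly for $z$ and $z'$. So $r=r_C$ and neither column is active. By (∗), both entry times are at most 20.

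*Case 2: $\Delta(z)>\max(0,\Delta(z'))$.* Let $\lambda_1$ be the supremum of the $\lambda\in[a,b+\tau]$ with $\omega z^Tr_C(\lambda)>\lambda$. By (7), (∗) and continuity, $\lambda_1$ lies strictly between the midpoint and $b+\tau$.

On $[\lambda_1,b+\tau]$ we have $\omega z'^Tr_C<\omega z^Tr_C\le\lambda$. So $r=r_C$ there, and the constraint of $z'$ is strict. By continuity of $r$ it remains strict slightly below $\lambda_1$. Thus $z'$ has entry time less than $\lambda_1$.

At points arbitrarily close below $\lambda_1$, the vector $r_C$ violates the constraint of $z$. The full solution must then use a column that is not a carrier, and only $z$ is available. Thus $z$ has entry time in $[\lambda_1,b+\tau]\subset[a,b+\tau]$, strictly larger than that of $z'$.

### A.5 The sign of $\Delta$

Let $\bar x$ be the average of the anchors, and let $x$ be a probe of gene $i$. By construction,

$$
\|\bar x-\sqrt\rho f\|^2=(1-\rho)/L,\qquad \|x-\sqrt\rho f-h_i/\sqrt2\|^2=\delta .
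$$

In the individual layer, (2) gives $\|\bar z-\bar x\|^2=2\gamma/L$ and $\|x-\tilde x\|^2=2\gamma\le4\delta$. In the gene layer, $\bar z=\bar x$ and $x^T\tilde x=0$, so

$$
\|x+\tilde x-2\bar x\|^2=2-8\rho+4\big(\rho+(1-\rho)/L\big)=4\delta+O(1/L).
$$

Also $\kappa=1-O(1/L)$ and $\|\bar e_b\|^2=1/L$. Therefore

$$
\Delta(z)=\pm\,\omega\,h_i^T\epsilon/\sqrt2+w_z^T\epsilon,\qquad\|w_z\|=O(\sqrt\delta),
$$

where the minus sign occurs only for $z=\tilde x$ in the gene layer. The bound on $w_z$ uses nothing about the knockoffs beyond (2).

With probability $1-O(\delta^{1/4})$, we have $|h_i^T\epsilon|>\sigma\delta^{1/4}$ for all $i$. For each of the $O(L^3)$ columns $z$, the probability that $|w_z^T\epsilon|\ge\sigma\delta^{1/4}/2$ is at most $2\exp(-c_0L^{1/8})$, for a constant $c_0>0$. So with probability tending to one, every $\Delta(z)$ has the sign $\pm\omega s_i$ of its first term. Moreover, $\Delta(x)-\Delta(\tilde x)=\omega(x-\tilde x)^T\epsilon$ is nonzero almost surely.

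### A.6 Reading off the statistics

In both layers, a free variable $e$ is orthogonal to all other columns except possibly its twin. That twin is inactive for $\lambda\ge20$ by (∗). So $e$ has entry time $e^Ty$, which is within $\tau$ of its height.

*Individual layer.* A probe that is off falls under Case 1. A probe that is on falls under Case 2, with $z$ the twin that has the larger $\Delta$. By (∗), the anchors, their bundles and the twins of plain variables have entry times at most 20. Together with A.2, this proves part (b).

*Gene layer.* The highest probe $x$ of null gene $i$ has orientation $+1$. It falls under Case 2, with $z=x$ if $s_i=+1$ and $z=\tilde x$ otherwise. By (∗), the other columns of this gene and their twins have smaller entry times than $z$. So the gene has sign $s_i$ and magnitude in $I_i$.

At $\lambda=26.5$ only carriers can be active. The full and restricted solutions then agree, so every anchor is active. The reservoir contains a free variable of height 28. By (∗) and A.2, all knockoff columns of the anchor genes and of the reservoir have entry times below 25. These genes therefore have $W\ge26.5$.

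In the sink, the plain variables and their twins have entry times at most $23+\tau$. By A.2, $\tilde x_0$ enters within $\tau$ of 24 and strictly before $x_0$. Hence $-25<W<0$, which proves part (a). ∎

## Appendix B. The random walk constant

We prove Lemma 1. The exponential martingale below is the one used by Katsevich and Sabatti. The lower bound comes from averaging its overshoot over the slope of the boundary.

**First passage.** The law of large numbers gives $Y\ge1$ almost surely, so $a_{\rm kn}=1+\int_1^\infty\mathbb P[Y>x]\,dx$. For $x>1$, let $\theta=\theta(x)$ be the positive root of $e^\theta+e^{-x\theta}=2$. Since $x=-\log(2-e^\theta)/\theta$, the root increases from 0 to $\log2$.

Let $U_k=V_k^+-x(1+V_k^-)$. Then $Y>x$ if and only if some $U_k$ is positive, and $e^{\theta U_k}$ is a martingale. Let $p_j(x)$ be the probability that $U$ first becomes positive at a time when $1+V_k^-=j$. At that time $U_k=1-\{jx\}$, where braces denote the fractional part. The stopped martingale is bounded and $U_k\to-\infty$ almost surely. Optional stopping therefore gives

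$$
\sum_{j\ge1}p_j(x)\,e^{-\theta\{jx\}}=e^{-\theta(x+1)}. \tag{8}
$$

In particular, $\mathbb P[Y>x]=\sum_jp_j(x)\le e^{-\theta x}$. The value $e^{-\theta}=0.52$ corresponds to $x=\log13/\log(25/13)<4$, which proves the tail bound. It follows that

$$
\mathbb E[Y^2]=1+2\int_1^\infty x\,\mathbb P[Y>x]\,dx\le1+8(a_{\rm kn}-1)+2\int_4^\infty(x-4)\,0.52^x\,dx<8.8 .
$$

**Averaging the overshoot.** Let $T_j$ be the number of positive signs before the $j$th negative one. Then

$$
p_j(x)=\mathbb P[T_i\le ix\text{ for all }i<j,\ \ T_j>jx].
$$

Fix an interval $J=(l/j,(l+1)/j)$ with $l\ge j$ an integer. The event $\{T_j>jx\}$ does not depend on $x\in J$, so $p_j$ is nondecreasing on $J$.

Put $\psi=\theta/(1-e^{-\theta})$, so that $\int_0^1\psi e^{-\theta u}\,du=1$. For $x\in J$,

$$
p_j(x)\big(1-\psi e^{-\theta\{jx\}}\big)=\int_0^1p_j(x)\,\psi\,\theta e^{-\theta u}\,\big[\mathbf 1(u<\{jx\})-(1-u)\big]\,du .
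$$

Fix $u\in[0,1]$. The factor $p_j\psi\theta e^{-\theta u}$ is nondecreasing in $x\in J$, because $\theta<1$. The bracket is also nondecreasing in $x$, and its integral over $J$ is zero. By Chebyshev's integral inequality, the integral of their product over $J$ is nonnegative. Summing over $J$ and $j$ and using (8), we obtain

$$
a_{\rm kn}\ge1+\int_1^\infty\psi\,e^{-\theta(x+1)}\,dx. \tag{9}
$$

**Evaluating the integral.** Substitute $e^{-\theta}=(3-v)/(3+v)$ with $0<v<1$, and define

$$
A(v)=\frac{3}{2v}\log\frac{1+v/3}{1-v},\qquad B(v)=\frac{3\theta}{2v}=\sum_{i\ge0}\frac{(v/3)^{2i}}{2i+1}.
$$

Since $e^{-\theta(x+1)}=2e^{-\theta}-1=(1-v)/(1+v/3)$, we have $x+1=A/B$ and $\psi e^{-\theta(x+1)}=(1-v)B$. Integrating (9) by parts, with $A(0)=2$, gives

$$
a_{\rm kn}\ge-1+\int_0^1A\,dv-\int_0^1(1-v)\,A\,\frac{B'}{B}\,dv .
$$

Termwise integration yields

$$
\int_0^1A\,dv>\frac32\Big(\frac{\pi^2}6+\frac13-\frac1{36}+\frac1{243}-\frac1{1296}\Big)>2.9307 .
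$$

Next, $B\ge1$ and $B'(v)\le vB'(1)$, where $B'(1)=\frac98-\frac32\log2<0.086$. Using $\log(1+v/3)\le v/3$,

$$
\int_0^1v(1-v)A\,dv\le\frac32\Big(\frac1{18}+\frac14\Big)=\frac{11}{24}.
$$

Therefore $a_{\rm kn}>1.9307-0.086\cdot\frac{11}{24}>1.89$. ∎
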